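\documentclass[onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{criterion}{Stability criterion}

\def\rea{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\begin{document}

\title{A convexity proof of stability for saturated passivity-based controllers with partial state measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borja, Chan-Zheng, and Scherpen showed how to regulate a cyclo-passive input-affine system with saturated inputs and no measurement of the passive output. They assume that this output is the time derivative of a function of the state, and that the shaped energy has a nondegenerate minimum at the target. For large enough gains the target is then stable, and it is locally asymptotically stable under a detectability condition. This note gives a simpler proof of their theorem, and of its extension to plants with natural damping, for the same controllers, hypotheses, and Lyapunov functions. The controller state displaces the set point of a convex potential, so a tangent-plane inequality bounds the closed-loop energy from below in terms of the shaped energy of the plant. No Hessian on the extended state space, block matrix, or Schur complement is needed, and the sufficient gains are explicit.
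\end{abstract}

\textbf{Keywords.} Passivity-based control, input saturation, dynamic extension, damping injection, convexity.

\section{Introduction}\label{sec:1}

A physical system can be brought to rest at a chosen point by placing a minimum of its energy there and draining the surplus. Passivity-based control (PBC) performs both tasks by feedback. In practice, the actuators are bounded, and the signal normally used to drain the energy, such as a velocity, may not be measured.

For mechanical systems, a dynamic extension can replace the missing sensor \cite{KELLY,OLKP}, also when the inputs are bounded \cite{LKOS,WBS}. Borja, Chan-Zheng, and Scherpen \cite{BCS} carried this idea over to input-affine cyclo-passive systems. Their central result, Proposition 3 of \cite{BCS}, concerns a saturated dynamic controller that does not use the passive output. Their Proposition 2 treats its static precursor, and their Proposition 4 adds a second controller state that exploits natural damping.

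We reprove all three results. The closest earlier proofs known to us are those of \cite{BCS} and, for flexible-joint robots, \cite{WBS}. We keep their Lyapunov functions, which are part of the statements, together with their energy balance and their use of the invariance principle. The other steps change as follows:
\begin{itemize}
\item[(i)] To show that the two dynamic closed loops have positive definite energies, \cite{BCS} examines gradients and Hessians on the extended state spaces and invokes a Schur complement. We use the fact that a convex function lies above its tangent plane for the first loop. The second loop then needs no computation.
\item[(ii)] To show that the passive output vanishes when the controller is at rest, \cite{BCS} differentiates the controller equation. We use only that the saturation function is injective.
\item[(iii)] To handle natural damping, \cite{BCS} assembles a $3\times3$ block matrix and takes a second Schur complement. We complete squares directly, with the inequality already used in step (i).
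\end{itemize}

The plants considered here are also related to counterclockwise and negative imaginary systems \cite{ANGELI,SPV,SM}. The stability results \cite[Theorem 1]{SPV} and \cite[Theorem 2]{SM} for such systems assume that the closed-loop energy is positive definite, so they do not supply step (i). The ingredients of that step are classical. Tangent planes of convex energies appear in shifted passivity \cite{JAY}, and the use of a large penalty to extend positivity from a subspace is familiar for quadratic forms \cite{DEBREU}.

The contributions of this note are:
\begin{itemize}
\item[\textbf{C1}] A short, self-contained proof of Propositions 2--4 of \cite{BCS} from one identity and one lower bound.
\item[\textbf{C2}] An explicit sufficient gain for the dynamic extension. A finite gain also makes the lower bound global when the shaped energy of the plant is globally positive definite and radially unbounded.
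\end{itemize}
Section \ref{sec:2} fixes the setting, and Sections \ref{sec:3} and \ref{sec:4} contain the whole proof. Sections \ref{sec:5} and \ref{sec:6} give by-products and examples, and Section \ref{sec:7} concludes.

\textbf{Caveat:} all references to \cite{BCS} are to its arXiv version, and Propositions \ref{pro:static}--\ref{pro:nat} carry the same numbers as there. Item (ii) of its Propositions 3 and 4 is printed with the words ``locally asymptotically stable''. Its proofs of those items conclude stability, and asymptotic stability is the subject of item (iii). We state the items as they are proved there, because the printed wording is false; see Section \ref{sec:counter}.

\textbf{Notation:} the columns of $\nabla F$ are the gradients of the components of $F$, and a subscript $*$ denotes evaluation at $x_*$. Inequalities between symmetric matrices refer to their quadratic forms, and $\nrm{a}_P^2:=a^\top Pa$. A function is \textit{positive definite} on a set if it vanishes at the desired equilibrium and is positive elsewhere in that set.

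\section{Preliminaries and problem setting}\label{sec:2}

The plant is
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\mathcal X,\quad u\in\rea^m, \label{sys}
\end{equation}
where $\mathcal X\subseteq\rea^n$ is open, $f$ and $g$ are $C^1$, and $g$ has rank $m$. The target $x_*$ is an \textit{assignable} equilibrium, meaning that $f_*$ lies in the range of $g_*$. Thus, the input $u=-\kappa$, with $\kappa:=(g_*^\top g_*)^{-1}g_*^\top f_*$, holds the plant at $x_*$.

For constants $\alpha_i,\beta_i>0$, the saturation is generated by
\begin{equation}
\Phi(z):=\sum_{i=1}^m\frac{\alpha_i}{\beta_i}\ln\cosh(\beta_iz_i),\qquad
\sigma:=\nabla\Phi,\qquad \sigma_i(z)=\alpha_i\tanh(\beta_iz_i). \label{Phi}
\end{equation}
The function $\Phi$ is convex, nonnegative, and zero only at $z=\zero$. The map $\sigma$ is injective, and $|\sigma_i|\le\alpha_i$.

We use two standard tools. The first is Young's inequality,
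\begin{equation}
|a^\top b|\le\nrm{a}_P^2+\tfrac14\nrm{b}_{P^{-1}}^2\qquad\text{for } P>0, \label{young}
\end{equation}
obtained by expanding $\nrm{a\pm\frac12P^{-1}b}_P^2\ge0$. The second is due to Lyapunov, Barbashin, and Krasovskii; see \cite[Theorem 4.1 and Corollaries 4.1 and 4.2]{KHA}.

\begin{criterion}
Let $\xi_*$ be an equilibrium of a locally Lipschitz autonomous system. On an open neighborhood $\mathcal U$ of $\xi_*$, let $V$ be $C^1$ and positive definite, with $\dot V\le0$. Then $\xi_*$ is stable. If no other solution stays in $\mathcal U$ with $\dot V\equiv0$, then $\xi_*$ is asymptotically stable. If, moreover, $\mathcal U$ is the whole Euclidean space and $V$ is radially unbounded, then $\xi_*$ is globally asymptotically stable.
\end{criterion}

The detectability conditions below are implications. Such a condition \textit{holds on} a set if it is true for every closed-loop solution that stays in the set and satisfies the premises for all $t\ge0$. This is how the conditions are checked in the examples of \cite{BCS}. The pointwise reading is a stronger hypothesis, so it is covered too.

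\textbf{Problem formulation.} For each of the three controllers, verify the input bounds and the hypotheses of the stability criterion.

\section{Analysis of the control design}\label{sec:3}

The first hypothesis of \cite{BCS} expresses cyclo-passivity in the manner of Hill and Moylan \cite{HM}.

\begin{assumption}\label{ass1}
A $C^2$ function $S:\mathcal X\to\rea$ and a map $\ell:\mathcal X\to\rea^r$ satisfy $(\nabla S)^\top f=-\nrm{\ell}^2$.
\end{assumption}

Given $w(x)\in\rea^{r\times m}$ and a skew-symmetric $D(x)\in\rea^{m\times m}$, define the passive output $y$ and the dissipation vector $d$ by
\begin{equation*}
y:=g^\top\nabla S+2w^\top\ell+(w^\top w+D)u,\qquad d:=\ell+wu.
\end{equation*}
The second hypothesis allows the energy to be shaped through an integral of $y$.

\begin{assumption}\label{ass2}
A $C^2$ map $\gamma:\mathcal X\to\rea^m$ satisfies $\dot\gamma=y$ along \eqref{sys}, as well as $\big(\nabla(S+\kappa^\top\gamma)\big)_*=\zero$ and
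\begin{equation*}
H:=\big(\nabla^2(S+\kappa^\top\gamma)\big)_*+\sum_{i=1}^m\alpha_i\beta_i(\nabla\gamma_i)_*(\nabla\gamma_i)_*^\top>0.
\end{equation*}
\end{assumption}

Put $\tilde\gamma:=\gamma(x)-\gamma_*$ and $z_c:=\tilde\gamma+x_c$, where $x_c\in\rea^m$ is the controller state. For a matrix $K_c>0$, the energies proposed in \cite{BCS} are
\begin{align*}
S_d(x)&:=S+\kappa^\top\gamma+\Phi(\tilde\gamma),\\
S_{d_c}(x,x_c)&:=S+\kappa^\top\gamma+\Phi(\tilde\gamma+x_c)+\tfrac12\nrm{x_c}_{K_c}^2.
\end{align*}
We add a constant to $S$ so that $S_d(x_*)=0$. Passing from $S_d$ to $S_{d_c}$ moves the set point of $\Phi$ from $\gamma_*$ to $\gamma_*-x_c$. By convexity, the energy saved by this move is at most linear in $x_c$, whereas its price is quadratic. This is the idea behind item (ii) below.

\begin{proposition}\label{pro:key}\em
Under Assumptions \ref{ass1} and \ref{ass2}:
\begin{itemize}
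\item[(i)] Along \eqref{sys}, for any differentiable $x_c(t)$,
\begin{equation}
\dot S_{d_c}=-\nrm{d}^2+y^\top\big(u+\kappa+\sigma(z_c)\big)+\dot x_c^\top\big(\sigma(z_c)+K_cx_c\big). \label{balance}
\end{equation}
\item[(ii)] There are an open ball $B$ centered at $x_*$ and a constant $\mu>0$ such that
\begin{equation}
S_d\ \text{is positive definite}\quad\text{and}\quad\nrm{\sigma(\tilde\gamma)}^2\le\mu S_d\quad\text{on }B. \label{mu}
\end{equation}
For every $K_c\ge2\mu I_m$, the function $S_{d_c}$ is positive definite on $B\times\rea^m$, where it satisfies
\begin{equation}
S_{d_c}\ge\tfrac12S_d+\tfrac14\nrm{x_c}_{K_c}^2. \label{lower}
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) Since $u^\top Du=0$, we have $\dot S=-\nrm{\ell}^2+u^\top g^\top\nabla S=-\nrm{d}^2+y^\top u$. The other terms come from the chain rule, with $\dot\gamma=y$ and $\dot z_c=y+\dot x_c$.

(ii) Let $\tilde x:=x-x_*$. As $\Phi(z)=\frac12\sum_i\alpha_i\beta_iz_i^2+o(\nrm{z}^2)$, Assumption \ref{ass2} says that $S_d=\frac12\nrm{\tilde x}_H^2+o(\nrm{\tilde x}^2)$ with $H>0$. Since $\sigma(\tilde\gamma)=O(\nrm{\tilde x})$, this gives \eqref{mu}.

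Convexity gives $\Phi(\tilde\gamma+x_c)\ge\Phi(\tilde\gamma)+\sigma(\tilde\gamma)^\top x_c$. Hence, by \eqref{young} with $P=K_c^{-1}$,
\begin{equation*}
S_{d_c}\ \ge\ S_d+\sigma(\tilde\gamma)^\top x_c+\tfrac12\nrm{x_c}_{K_c}^2\ \ge\ S_d-\nrm{\sigma(\tilde\gamma)}_{K_c^{-1}}^2+\tfrac14\nrm{x_c}_{K_c}^2.
\end{equation*}
If $K_c\ge2\mu I_m$, the subtracted term is at most $\frac12S_d$ on $B$, by \eqref{mu}.
\end{proof}

The static controller corresponds to freezing $x_c$ at zero.

\begin{proposition}\label{pro:static}\em
Let Assumptions \ref{ass1} and \ref{ass2} hold, and let $K_p=\mathrm{diag}\{k_{p_i}\}>0$. With $\tanh$ acting componentwise, apply the feedback\footnote{If $y$ depends on $u$, then \eqref{ustatic} is an equation for $u$. Its solvability is tacit in \cite{BCS} and can be checked as follows. The matrix $E:=w^\top w+D=(\nabla\gamma)^\top g$ has a positive semi-definite symmetric part, so $I_m+K_pE_*=K_p(K_p^{-1}+E_*)$ is invertible. At $(x,u)=(x_*,-\kappa)$ we have $y=\zero$, and the implicit function theorem gives a $C^1$ solution $u(x)$ through this point. Two solutions at the same $x$ satisfy $0\le(y-y')^\top(u-u')=-(y-y')^\top K_p(\tanh y-\tanh y')$, so $y=y'$ and $u=u'$. The dynamic controllers are explicit and need no such check.}
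\begin{equation}
u=-\kappa-\sigma(\tilde\gamma)-K_p\tanh(y). \label{ustatic}
\end{equation}
Then:
\begin{itemize}
\item[(i)] $|u_i+\kappa_i|\le\alpha_i+k_{p_i}$ for each $i$.
\item[(ii)] The point $x_*$ is a stable equilibrium, with Lyapunov function $S_d$.
\item[(iii)] It is locally asymptotically stable if the following holds on a neighborhood of it:
\begin{equation}
\ell=w\big(\kappa+\sigma(\tilde\gamma)\big),\quad y=\zero\quad\implies\quad x=x_*. \label{det1}
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Item (i) follows from $|\tanh|\le1$. At $x_*$ the input is $-\kappa$, so $x_*$ is an equilibrium. The function $S_d$ is positive definite on $B$, and \eqref{balance} with $x_c\equiv\zero$ reads
\begin{equation*}
\dot S_d=-\nrm{d}^2-y^\top K_p\tanh(y)\le0.
\end{equation*}
Equality forces $y=\zero$ and $d=\zero$, which by \eqref{ustatic} are the premises of \eqref{det1}. The stability criterion gives (ii) and (iii).
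\end{proof}

The dynamic controller cancels the second term of \eqref{balance} and makes the third one nonpositive. It uses $\gamma$, but not $y$. The next statement is the main theorem of \cite{BCS}.

\begin{proposition}\label{pro:dyn}\em
Let Assumptions \ref{ass1} and \ref{ass2} hold. For matrices $R_c,K_c>0$, apply the controller
\begin{align}
\dot x_c&=-R_c\big(\sigma(z_c)+K_cx_c\big), \label{dxc}\\
u&=-\kappa-\sigma(z_c). \label{udyn}
\end{align}
Then:
\begin{itemize}
\item[(i)] $|u_i+\kappa_i|\le\alpha_i$ for each $i$.
\item[(ii)] If $K_c\ge2\mu I_m$, with $\mu$ as in \eqref{mu}, then $(x_*,\zero)$ is a stable equilibrium, with Lyapunov function $S_{d_c}$.
\item[(iii)] For such $K_c$, it is locally asymptotically stable if the following holds on a neighborhood of it:
\begin{equation}
\ell=w(\kappa-K_cx_c),\quad y=\zero\quad\implies\quad(x,x_c)=(x_*,\zero). \label{det2}
\end{equation}
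\end{itemize}
\end{proposition}

\begin{proof}
Item (i) is the bound $|\sigma_i|\le\alpha_i$. At $(x_*,\zero)$ we have $u=-\kappa$ and $\dot x_c=\zero$, so this point is an equilibrium. The function $S_{d_c}$ is positive definite by \eqref{lower}, and \eqref{balance} reads
\begin{equation*}
\dot S_{d_c}=-\nrm{d}^2-\nrm{\dot x_c}_{R_c^{-1}}^2\le0.
\end{equation*}
If equality holds along a solution, then $d=\zero$, the state $x_c$ is constant, and $\sigma(z_c)=-K_cx_c$. Since $\sigma$ is injective, $z_c$ is constant too, so $y=\dot z_c-\dot x_c=\zero$. Also, $u=-\kappa+K_cx_c$ turns $d=\zero$ into $\ell=w(\kappa-K_cx_c)$. These are the premises of \eqref{det2}, and the stability criterion gives (ii) and (iii).
\end{proof}

\section{Exploiting the natural dissipation}\label{sec:4}

The third controller of \cite{BCS} also feeds back coordinates $\eta(x)$ that are damped in open loop. This disturbs the cancellation in \eqref{balance}, and the dissipation of the plant has to absorb the resulting cross terms.

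\begin{assumption}\label{ass3}
A $C^1$ map $\eta:\mathcal X\to\rea^s$ and continuous positive definite matrices $\Lambda_\ell(x)$, $\Lambda_c(x)$ satisfy, along \eqref{sys},
\begin{equation*}
\nrm{\dot\eta}_{\Lambda_\ell}^2+\nrm{y}_{\Lambda_c}^2\le\nrm{d}^2.
\end{equation*}
\end{assumption}

Define $\Phi_\ell$ and $\sigma_\ell$ as in \eqref{Phi}, with constants $\alpha_{\ell_i},\beta_{\ell_i}>0$. Take $\Upsilon\in\rea^{m\times s}$, diagonal matrices $K_\ell,R_\ell>0$, and a second controller state $x_\ell\in\rea^m$. Put
\begin{equation*}
z_\ell:=\Upsilon(\eta-\eta_*)+K_\ell x_\ell,\qquad
N(x):=\tfrac14\big(\Upsilon\Lambda_\ell^{-1}\Upsilon^\top+\Lambda_c^{-1}\big).
\end{equation*}

\begin{proposition}\label{pro:nat}\em
Let Assumptions \ref{ass1}--\ref{ass3} hold. Apply the controller formed by \eqref{dxc} and
\begin{equation*}
\dot x_\ell=-R_\ell\,\sigma_\ell(z_\ell),\qquad u=-\kappa-\sigma(z_c)-\sigma_\ell(z_\ell).
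\end{equation*}
Then:
\begin{itemize}
\item[(i)] $|u_i+\kappa_i|\le\alpha_i+\alpha_{\ell_i}$ for each $i$.
\item[(ii)] If $K_c\ge2\mu I_m$ and $K_\ell R_\ell>N_*$, then $(x_*,\zero,\zero)$ is a stable equilibrium, with Lyapunov function $S_{d_\ell}:=S_{d_c}+\Phi_\ell(z_\ell)$.
\item[(iii)] For such gains, it is locally asymptotically stable if the following holds on a neighborhood of it:
\begin{equation}
(\dot\eta,y,\dot x_\ell,\dot x_c)=\zero\quad\implies\quad(x,x_\ell,x_c)=(x_*,\zero,\zero). \label{det3}
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
Item (i) follows from $|\tanh|\le1$. The point $(x_*,\zero,\zero)$ is an equilibrium because $z_c=z_\ell=\zero$ there. Shrink $B$ so that $K_\ell R_\ell>N(x)$ on it. For $x\in B$, both summands of $S_{d_\ell}$ are nonnegative. If both vanish, then $(x,x_c)=(x_*,\zero)$ and $K_\ell x_\ell=z_\ell=\zero$. So $S_{d_\ell}$ is positive definite.

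Write $v:=\sigma_\ell(z_\ell)$. From \eqref{balance} and $\dot z_\ell=\Upsilon\dot\eta-K_\ell R_\ell v$,
\begin{equation}
\dot S_{d_\ell}=-\nrm{d}^2+v^\top(\Upsilon\dot\eta-y)-\nrm{v}_{K_\ell R_\ell}^2-\nrm{\dot x_c}_{R_c^{-1}}^2. \label{balance2}
\end{equation}
By \eqref{young} with $P=\Lambda_\ell$ and $P=\Lambda_c$, and then by Assumption \ref{ass3},
\begin{equation*}
v^\top(\Upsilon\dot\eta-y)\le\nrm{\dot\eta}_{\Lambda_\ell}^2+\nrm{y}_{\Lambda_c}^2+\nrm{v}_N^2\le\nrm{d}^2+\nrm{v}_N^2.
\end{equation*}
Hence $\dot S_{d_\ell}\le-\nrm{v}_{K_\ell R_\ell-N}^2-\nrm{\dot x_c}_{R_c^{-1}}^2\le0$. If $\dot S_{d_\ell}=0$, then $v$, $\dot x_\ell$, and $\dot x_c$ vanish. Now \eqref{balance2} gives $d=\zero$, and Assumption \ref{ass3} gives $\dot\eta=\zero$ and $y=\zero$. These are the premises of \eqref{det3}, and the stability criterion gives (ii) and (iii).
\end{proof}

\begin{remark}
In \cite{BCS} it is also required that $1\le s\le n-m$, that $(\nabla\gamma)^\top\nabla\eta=\zero$, that $\Upsilon$ has full rank, and that $\Lambda_\ell,\Lambda_c$ are diagonal. The proof uses none of these conditions. The inequality $K_\ell R_\ell>N_*$ is equivalent to positive definiteness at $x_*$ of the block matrix $\Theta$ in \cite{BCS}. For flexible-joint robots, it appears as condition (16) of \cite{WBS}.
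\end{remark}

\section{A particular case: radially unbounded energy}\label{sec:5}

As noted in \cite[Remark 3]{BCS}, the stability criterion gives global conclusions when its hypotheses hold everywhere and the Lyapunov function is radially unbounded. The tangent-plane inequality is global, so positivity and radial unboundedness need only be checked for $S_d$.

\begin{proposition}\label{pro:global}\em
Let Assumptions \ref{ass1} and \ref{ass2} hold with $\mathcal X=\rea^n$, and let $S_d$ be positive definite on $\rea^n$ and radially unbounded. Then \eqref{mu} holds with $B=\rea^n$ for some $\mu>0$. For this $\mu$ and $K_c\ge2\mu I_m$:
\begin{itemize}
\item[(i)] The equilibrium in Proposition \ref{pro:dyn} is globally asymptotically stable if \eqref{det2} holds on the whole space.
\item[(ii)] The equilibrium in Proposition \ref{pro:nat} is globally asymptotically stable if Assumption \ref{ass3}, the inequality $K_\ell R_\ell>N(x)$, and \eqref{det3} hold on the whole space.
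\end{itemize}
\end{proposition}

\begin{proof}
Outside the ball of Proposition \ref{pro:key}, $S_d$ is at least some $\delta>0$, while $\nrm{\sigma}^2\le\nrm{\alpha}^2$. Replacing $\mu$ by $\max\{\mu,\nrm{\alpha}^2/\delta\}$ therefore makes \eqref{mu}, and with it \eqref{lower}, global. In particular, $S_{d_c}$ is radially unbounded. So is $S_{d_\ell}$, since a bound on it bounds $x$, $x_c$, and $z_\ell$, and hence $x_\ell$. The proofs of Propositions \ref{pro:dyn} and \ref{pro:nat} now apply on the whole space.
\end{proof}

\section{Examples}\label{sec:6}

\subsection{A plant without detectability}\label{sec:counter}

Take $\dot x_1=u$, $\dot x_2=0$, and $x_*=\zero$, with
\begin{equation*}
S=\tfrac12x_2^2,\quad\ell=0,\quad w=1,\quad D=0,\quad\gamma=x_1,\quad\eta=x_2,\quad\Lambda_\ell=\Lambda_c=1.
\end{equation*}
Then $\kappa=0$, $y=d=u$, $\dot\eta=0$, and $H=\mathrm{diag}\{\alpha_1\beta_1,1\}$. Assumptions \ref{ass1}--\ref{ass3} hold, also in the form given in \cite{BCS}. Yet $x_2$ is constant under every controller, so asymptotic stability is impossible. Thus, ``stable'' cannot be replaced by ``asymptotically stable'' in item (ii) of Propositions \ref{pro:dyn} and \ref{pro:nat}.

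\subsection{Two masses with a degenerate spring}

The gradient and Hessian conditions in Assumption \ref{ass2} enter our proofs only through \eqref{mu}. The argument therefore also applies to some plants for which the Hessian test is inconclusive. Consider two undamped unit masses, with the force $u$ acting on the second one, and with Hamiltonian
\begin{equation*}
S=\tfrac12(p_1^2+p_2^2)+\tfrac14(q_1-q_2)^4-\tfrac14q_2^2.
\end{equation*}
Here $x_*=\zero$, $\kappa=0$, $\ell=w=D=0$, $y=p_2$, and $\gamma=q_2$. The matrix $H$ is singular in the direction of $q_1$. However, for $\alpha_1=\beta_1=1$ and small $|q_2|$,
\begin{equation*}
S_d=S+\ln\cosh q_2\ge\tfrac12(p_1^2+p_2^2)+\tfrac14(q_1-q_2)^4+\tfrac18q_2^2.
\end{equation*}
Since $\tanh^2q_2\le q_2^2$, condition \eqref{mu} holds with $\mu=8$. The controller \eqref{dxc}--\eqref{udyn} thus makes the origin stable for all $K_c\ge16$ and $R_c>0$.

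\section{Concluding remarks and future work}\label{sec:7}

Propositions 2--4 of \cite{BCS} follow from the balance \eqref{balance} and the bound \eqref{lower}. Convexity of the potential gives positivity, injectivity of its gradient carries the damping from the controller to the plant, and boundedness of that gradient gives the input limits.

The threshold $K_c\ge2\mu I_m$ is sufficient but not sharp. A natural next step is to use \eqref{lower} to estimate how the region of attraction depends on the gains.

\begin{thebibliography}{99}

\bibitem{ANGELI}
D. Angeli. Systems with counterclockwise input--output dynamics. \textit{IEEE Transactions on Automatic Control}, 51(7):1130--1143, 2006.

\bibitem{BCS}
P. Borja, C. Chan-Zheng, and J. M. A. Scherpen. Stabilization of physical systems via saturated controllers with only partial state measurements. arXiv:2109.08111, 2021. A journal version appeared in \textit{IEEE Transactions on Control Systems Technology}, 2023.

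\bibitem{DEBREU}
G. Debreu. Definite and semidefinite quadratic forms. \textit{Econometrica}, 20(2):295--300, 1952.

\bibitem{HM}
D. Hill and P. Moylan. The stability of nonlinear dissipative systems. \textit{IEEE Transactions on Automatic Control}, 21(5):708--711, 1976.

\bibitem{JAY}
B. Jayawardhana, R. Ortega, E. Garc\'ia-Canseco, and F. Casta\~nos. Passivity of nonlinear incremental systems: Application to PI stabilization of nonlinear RLC circuits. \textit{Systems \& Control Letters}, 56:618--622, 2007.

\bibitem{KELLY}
R. Kelly. A simple set-point robot controller by using only position measurements. In \textit{12th IFAC World Congress}, 1993.

\bibitem{KHA}
H. K. Khalil. \textit{Nonlinear Systems}. Prentice Hall, third edition, 2002.

\bibitem{LKOS}
A. Lor\'ia, R. Kelly, R. Ortega, and V. Santib\'a\~nez. On global output feedback regulation of Euler--Lagrange systems with bounded inputs. \textit{IEEE Transactions on Automatic Control}, 42(8):1138--1143, 1997.

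\bibitem{OLKP}
R. Ortega, A. Lor\'ia, R. Kelly, and L. Praly. On passivity-based output feedback global stabilization of Euler--Lagrange systems. In \textit{33rd IEEE Conference on Decision and Control}, 1994.

\bibitem{SM}
K. Shi and I. R. Manchester. Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping. arXiv:2605.06097, 2026.

\bibitem{SPV}
K. Shi, I. R. Petersen, and I. G. Vladimirov. Output feedback consensus for networked heterogeneous nonlinear negative-imaginary systems with free body motion. arXiv:2011.14610, 2020.

\bibitem{WBS}
T. C. Wesselink, P. Borja, and J. M. A. Scherpen. Saturated control without velocity measurements for planar robots with flexible joints. In \textit{58th IEEE Conference on Decision and Control}, 2019. arXiv:1812.08257.

\end{thebibliography}

\end{document}
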